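# A Short Proof of the Exact Bound on the Number of Compatible Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the Logical Analysis of Data, a pattern is a string over {0,1,-}. It is compatible with a set of binary strings if every way of filling its gaps gives a string of the set. Lancia and Serafini showed that $m$ strings admit at most $m^{\log_2 3}$ compatible patterns, and identified the exact maximum as $\sum_{i<m}2^{h(i)}$, where $h(i)$ is the number of ones in the binary expansion of $i$. We prove the exact bound, separately for each number of gaps, by one dimension count over a field of characteristic two. The power bound follows by concatenating strings. The proof needs no induction, no compression of the string set and no inequality between sums of binary digits.

## 1. Introduction

A natural way of explaining a collection of binary samples is to exhibit a few rules, each of which fixes some features and leaves the others free. In the Logical Analysis of Data such a rule is written as a *pattern*. For instance, `1-0-` stands for the four strings `1000`, `1001`, `1100` and `1101`, and it is *compatible* with a data set $S$ if all four belong to $S$. Selecting the fewest rules that generate exactly $S$ is a set covering problem with one column per compatible pattern. It is therefore important to know how large the set $P(S)$ of these patterns can be.

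The answer is the main theorem of Lancia and Serafini [1, Theorem 2 and the discussion following it]. At full strength it says that, for every $m\ge1$,

$$\max_{|S|=m}|P(S)|\;=\;\sum_{i=0}^{m-1}2^{h(i)}\;\le\; m^{\log_2 3},\tag{1}$$

where the strings may have any common length and $h(i)$ counts the ones in the binary expansion of $i$. They derive a recurrence from an algorithm that lists $P(S)$, and estimate it by an appeal to the Master Theorem. They recognize the sum in (1), sequence A006046 of the OEIS, from the first values of the recurrence.

Compatible patterns are the subcubes contained in $S$, and in this language the equality in (1) goes back to 1990. Three proofs are closest to our subject.

- Bollobás and Radcliffe [2] split $S$ along a coordinate and close the induction with a series of inequalities on binary digits.
- Bollobás and Leader [3] show by induction that compressing $S$ does not decrease the number of subcubes, and then compare the fully compressed sets.
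- Simon [4] shortens the first proof by quoting a lemma of Graham [5] on bijections between intervals of integers. The proof of that lemma was completed in [6].

The case of patterns with one gap is the edge-isoperimetric theorem for the cube (see, e.g., [7]).

In this paper we prove (1) without splitting or modifying $S$. We regard the strings as values of a single variable $z$ in a field of characteristic two. The powers $1,z,\dots,z^{m-1}$ are a basis for the functions on $S$, and $z^i$ has degree at most $h(i)$ in the bits. Thus the numbers $h(0),\dots,h(m-1)$ appear directly, for an arbitrary $S$. The part of the earlier proofs that compares $S$ with the extremal set, by digit inequalities or by compression, is no longer needed.

Several ingredients are borrowed. The bound on the degree of $z^i$ is classical in coding theory [8, Chapter 13]. Moran and Rashtchian [9] relate polynomials on $S$ to the directions of the subcubes in $S$. For a single gap, we recall a dimension count similar to ours in Pabbaraju's work on one-inclusion graphs [10]. The existence of the monomial basis that we construct also follows from the Hilbert function bound of Golovnev et al. [11], which extends work of Wei [12] and others. Their proof goes through leading terms and an extremal theorem on down-closed sets, whereas here the basis comes from expanding one determinant. The last step is the standard tensor power trick. Our contribution is the resulting proof of (1), which relies on none of the cited theorems.

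Section 2 fixes the notation and Section 3 contains the whole proof of (1). Section 4 recovers the listing algorithm and the recurrence of [1]. Section 5 states what is gained.

## 2. Basic Definitions

A *string* is an element of $\{0,1\}^n$ and a *pattern* is an element of $\{0,1,\text{-}\}^n$. The symbol - is a *gap*, and the *gap set* of a pattern is the set of positions of its gaps. The *span* $S(p)$ consists of the strings obtained by replacing each gap of $p$ with 0 or 1. For a set $S$ of strings we write

$$P(S)=\{p: S(p)\subseteq S\}.$$

Two distinct patterns with the same gap set disagree at a fixed bit, so their spans are disjoint.

We put $B(m)=\sum_{i=0}^{m-1}2^{h(i)}$. The binomial theorem gives $B(2^k)=3^k$. For $m\le 2^n$, we denote by $I_m$ the set of $n$-bit expansions of $0,\dots,m-1$.

For $n\ge1$, let $F$ be the field with $2^n$ elements, and let $t_1,\dots,t_n$ be a basis of $F$ over its subfield $\{0,1\}$. In $F$ we have $a+a=0$, and hence $(a+b)^2=a^2+b^2$. We view the $j$-th bit $x_j$ as a function from strings to $F$, so that $x_j^2=x_j$. For $A\subseteq\{1,\dots,n\}$, the *monomial* $x_A$ is $\prod_{j\in A}x_j$. Empty products and zeroth powers equal 1.

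## 3. Counting Compatible Patterns

**Theorem 1.** *Let $S\subseteq\{0,1\}^n$ consist of $m\ge1$ strings. For every $q\ge0$, at most $\sum_{i=0}^{m-1}\binom{h(i)}{q}$ patterns with exactly $q$ gaps are compatible with $S$. Consequently $|P(S)|\le B(m)$. All these bounds are attained by $S=I_m$.*

**Proof.** We identify functions from $S$ to $F$ with column vectors in $F^m$. The function

$$z=t_1x_1+\dots+t_nx_n$$

takes distinct values on distinct strings. Hence the Vandermonde determinant $\det(z^0,z^1,\dots,z^{m-1})$ is nonzero.

Repeated squaring gives

$$z^{2^e}=t_1^{2^e}x_1+\dots+t_n^{2^e}x_n .$$

Since $i$ is a sum of $h(i)$ powers of two, $z^i$ is a product of $h(i)$ linear forms. It is therefore a linear combination of monomials $x_A$ with $|A|\le h(i)$. Expand the determinant by linearity in each column. Some term is nonzero, so the functions on $S$ have a basis

$$x_{A_0},\dots,x_{A_{m-1}}\qquad\text{with } |A_i|\le h(i).\tag{2}$$

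Now fix a set $G$ of positions, and let $p_1,\dots,p_N$ be the compatible patterns with gap set $G$. Their spans are disjoint nonempty subsets of $S$, so the linear map

$$f\longmapsto\Big(\sum_{s\in S(p_1)}f(s),\ \dots,\ \sum_{s\in S(p_N)}f(s)\Big)$$

is onto $F^N$. It sends $x_A$ to zero unless $G\subseteq A$. Indeed, flipping a fixed position $j\in G\setminus A$ pairs off the strings of each span without changing $x_A$, and equal terms cancel in $F$. The images of the basis (2) span $F^N$, and so

$$N\le|\{i: G\subseteq A_i\}|.\tag{3}$$

Summing (3) over all $G$ of size $q$, we find that the number of compatible patterns with $q$ gaps is at most

$$\sum_{i=0}^{m-1}\binom{|A_i|}{q}\le\sum_{i=0}^{m-1}\binom{h(i)}{q}.$$

Summing over $q$ gives $|P(S)|\le B(m)$.

Finally, take the expansion of any $i<m$ and turn $q$ of its ones into gaps. The resulting pattern generates only numbers that are at most $i$, so it is compatible with $I_m$. Different choices give different patterns, because filling the gaps with ones recovers $i$. Hence $I_m$ attains the bounds. □

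**Theorem 2.** *For every set $S\subseteq\{0,1\}^n$, we have $|P(S)|\le|S|^{\log_2 3}$.*

**Proof.** The empty set has no compatible patterns, so let $m=|S|\ge1$ and put $\alpha=\log_2 3$. Choose $k$ with $m\le2^k<2m$. By Theorem 1,

$$|P(S)|\le B(2^k)=3^k<(2m)^\alpha=3m^\alpha .$$

Apply this estimate to the set $S^r$ of the $m^r$ concatenations of $r$ strings of $S$. Any concatenation of $r$ patterns of $P(S)$ is compatible with $S^r$, so

$$|P(S)|^r\le|P(S^r)|\le3m^{r\alpha}.$$

Take $r$-th roots and let $r\to\infty$. □

This completes the proof of (1). As an illustration, take

$$S=\{000,\ 100,\ 010,\ 110,\ 001\}.$$

The powers $z,z^2,z^4$ are linear in the bits and $z^3$ is quadratic. One choice for the basis (2) is $1,\ x_1,\ x_2,\ x_1x_2,\ x_3$. The variable $x_1$ occurs in two of these monomials, so (3) allows two compatible patterns with gap set $\{1\}$. They are `-00` and `-10`. Altogether there are $1+2+2+4+2=11$ compatible patterns.

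## 4. Listing Compatible Patterns

The bound above was obtained without reference to an algorithm. For completeness, we now recover the two statements of [1] from which it was originally derived.

The listing procedure of [1] returns $S$ itself if $|S|\le1$. Otherwise, let $u$ be the longest common prefix of the strings of $S$, and let $S_b=\{y: uby\in S\}$ for $b=0,1$. Both $u$ and $y$ may be empty. The procedure calls itself on $S_0$, $S_1$ and $S_0\cap S_1$, and combines the answers according to

$$P(S)=u0\circ P(S_0)\ \cup\ u1\circ P(S_1)\ \cup\ u\text{-}\circ P(S_0\cap S_1).\tag{4}$$

Here $w\circ X$ denotes the set obtained by prefixing $w$ to each member of $X$. The correctness argument below condenses that of [1, Theorem 1].

**Proposition 1.** *The procedure returns $P(S)$, in time polynomial in $n$ and $|S|$.*

**Proof.** A compatible pattern begins with $u$, because all strings in its span do. For $b\in\{0,1\}$, the pattern $ubp$ is compatible exactly when $S(p)\subseteq S_b$. The pattern $u\text{-}p$ is compatible exactly when both inclusions hold. This proves (4). Correctness follows by induction on $|S|$, since $S_0$ and $S_1$ are nonempty and their sizes add up to $|S|$.

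In the tree of calls on nonempty sets, each leaf yields a different pattern and each internal node has at least two children. Thus there are at most $2|P(S)|$ such calls. By Theorem 2, their number and the work done in each are polynomial. □

The bound in [1] is expressed through the function defined by $T(1)=1$ and

$$T(m)=\max_{1\le k\le\lfloor m/2\rfloor}\big(T(m-k)+2T(k)\big),\qquad m\ge2.\tag{5}$$

In the splitting proofs [2,4], the difficult step is an inequality that amounts to solving a recurrence of this kind. Here the solution is a consequence of the theorem.

**Proposition 2.** *$T(m)=B(m)$ for every $m\ge1$.*

**Proof.** Let $1\le k\le m/2$, and write $I_k\subseteq I_{m-k}$ with a common string length. The set $0\circ I_{m-k}\cup1\circ I_k$ has $m$ strings. By (4) and the equality case of Theorem 1, it has $B(m-k)+2B(k)$ compatible patterns. Theorem 1 then gives

$$B(m-k)+2B(k)\le B(m).$$

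Equality holds for $k=\lfloor m/2\rfloor$: separate even and odd indices in the sum defining $B(m)$, and use $h(2j)=h(j)$ and $h(2j+1)=h(j)+1$. Thus $B$ satisfies (5), and $B(1)=1$. □

## 5. Conclusions

We have obtained the exact maximum number of patterns compatible with $m$ strings, for every $m$ and every number of gaps, from a Vandermonde determinant and a dimension count. The power bound and the solution of recurrence (5) follow in a few lines each.

The simplification concerns the full statement (1). If only the power bound is wanted, the route of [1] can also be made short. The usual Master Theorem does not cover the maximum over unequal splits in (5), but for $a\ge b\ge0$ convexity gives

$$(a+b)^\alpha-a^\alpha\ge(2b)^\alpha-b^\alpha=2b^\alpha,\qquad\alpha=\log_23,$$

which closes the induction. We do not claim to improve on that argument for the power bound alone. It does not determine the exact maximum for general $m$, and it is there that the earlier proofs need compression or digit inequalities. The proof of Theorem 1 removes this step.
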